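# A Sharp Smoothness Condition for Superlinear Convergence of the BFGS Projection Gradient Method on a Fixed Face

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how smooth the objective must be for the BFGS conjugate projection gradient method to converge Q-superlinearly. The iterates lie on a fixed face of dimension $N$, and the solution is interior to that face with a positive definite reduced Hessian. For a concave modulus of continuity $\omega$ of the Hessian, put

$$J(\omega)=\int_0^1\frac{\omega(t)^3}{t\,\ln(1/\omega(t))}\,dt .$$

If $J(\omega)<\infty$, every BFGS run with Armijo backtracking that converges to the solution does so Q-superlinearly. If $J(\omega)=\infty$ and $N\ge2$, there is a uniformly convex counterexample. For $N\ge3$, the same lower bound holds for every smooth, scale invariant, memoryless secant formula that leaves a consistent matrix unchanged and satisfies a descent inequality on quadratics. Without that inequality, the unit-step iteration still fails on some uniformly convex $C^2$ objective.

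**Key words:** Linear constrained optimization, conjugate projection, quasi-Newton update, Dennis–Moré condition, superlinear convergence, lower bound

## INTRODUCTION

The problem under study is

$$\min f_0(x)\quad\text{s.t.}\quad a_j^Tx\le b_j\ (j\in I),\qquad a_j^Tx=b_j\ (j\in E). \tag{1}$$

Zhu and Zhang (2006) gave a conjugate projection method for (1) whose primal iterates converge Q-superlinearly. Their objective is only twice differentiable, and their quasi-Newton formula is left unspecified. In exchange, they assume that the matrices converge (their H 5) and satisfy a projected form of the condition of Dennis and Moré (1974) (their H 7). We ask when a choice of formula can make these assumptions unnecessary.

The classical answers need more smoothness. Broyden *et al.* (1973) use a Hölder continuous Hessian. The weakest sufficient condition for BFGS known to us is $\sum\eta_k<\infty$, where $\eta_k$ is the relative error of the $k$th secant pair (Byrd and Nocedal, 1989). It follows from Dini's condition $\int_0^1\omega(t)t^{-1}dt<\infty$. With no modulus of continuity, Griewank (1991) obtained R-superlinear convergence. The explicit rates of Rodomanov and Nesterov (2022) and Jin and Mokhtari (2023) use Lipschitz-type conditions. Liu *et al.* (2026) showed that BFGS with exact searches can have Q-order one, but their example is still Q-superlinear.

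In this study we prove that $\sum\eta_k^3<\infty$ is enough for BFGS, and that $J(\omega)<\infty$ is the exact condition on the modulus for faces of dimension at least two. For $\omega(t)=(\ln(1/t))^{-\beta}$ near zero, Dini's condition requires $\beta>1$. The true condition is $\beta>1/3$.

In dimension at least three, no smooth dissipative secant formula (Definitions 1 and 2) has a better threshold. Both H 5 and H 7 fail in the examples, although the first matrix is the exact Hessian at the solution. The lower bounds do not cover updates with additional memory, or singular formulas such as SR1.

Several tools are borrowed. Our potential is a modification of the trace and determinant function of Byrd and Nocedal (1989). Lemma 4 uses the argument of Hopf (1940) on commutative division algebras. Lemma 5 resembles the commutator constructions of control theory. Prescribing the iterates first and interpolating an objective afterwards is a standard device (Dai, 2002).

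## DESCRIPTION OF ALGORITHM

Let the columns of $A$ be the linearly independent gradients of the active constraints. Let the $N$ columns of $Z$ be an orthonormal basis of $\ker A^T$. For $B\succ0$, the conjugate projection is

$$P=B^{-1}-B^{-1}A(A^TB^{-1}A)^{-1}A^TB^{-1}=Z(Z^TBZ)^{-1}Z^T .$$

On the corresponding face, when the inequality multiplier estimates are positive, the main direction of Zhu and Zhang (2006) is $-P\nabla f_0$. We study this iteration without their higher order correction, which moves off the face.

Only $Z^TBZ$ enters the direction. For steps in the face, a BFGS update of $B$ induces the BFGS update of $Z^TBZ$. From now on, $x\in R^N$, $f$ and $B$ denote the reduced variable, objective and matrix.

**Algorithm B**

**Step 0:** Choose a feasible $x^1$, $B_1\succ0$, $\alpha\in(0,1/2)$ and a formula $U$. Set $k=1$.

**Step 1:** Let $g_k=\nabla f(x^k)$. If $g_k=0$, stop. Otherwise let $d^k=-B_k^{-1}g_k$.

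**Step 2:** Let $\lambda_k$ be the largest $\lambda\in\{1,1/2,1/4,\dots\}$ for which $x^k+\lambda d^k$ is feasible and

$$f(x^k+\lambda d^k)\le f(x^k)+\alpha\lambda g_k^Td^k. \tag{2}$$

**Step 3:** Put $s_k=\lambda_kd^k$, $x^{k+1}=x^k+s_k$, $y_k=g_{k+1}-g_k$ and $B_{k+1}=U(B_k,s_k,y_k)$. Increase $k$ and return to Step 1.

The *unit-step iteration* takes $\lambda_k=1$ without testing. The BFGS formula is

$$U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}. \tag{3}$$

**Definition 1:** A *smooth secant formula* is a $C^\infty$ map $U$ into the symmetric matrices. Its domain is an open set containing all $(B,s,Bs)$ with $B\succ0$, $s\ne0$, and

$$U(B,s,y)s=y,\qquad U(B,s,Bs)=B,\qquad U(B,\lambda s,\lambda y)=U(B,s,y)\quad(\lambda\ne0).$$

**Definition 2:** Such a formula is *dissipative* if, for each $H\succ0$, there are $c>0$ and a Lipschitz function $V$ near $H$, zero at $H$ and positive elsewhere, such that

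$$V(U(B,s,Hs))\le V(B)-c\|(B-H)s\|^3 \tag{4}$$

for all unit vectors $s$ and all $B$ near $H$.

The Powell symmetric Broyden (PSB) formula is dissipative. It replaces $B-H$ by $(I-ss^T)(B-H)(I-ss^T)$, so $V=\|B-H\|_F^2$ decreases by at least $\|(B-H)s\|^2$.

So is every member of the Broyden class with a fixed parameter, including BFGS and DFP. By linear invariance we may take $H=I$. Then DFP agrees with PSB on these data. The other members differ from DFP by $O(\|(B-H)s\|^2)$, which changes $V$ by only $O(\|B-H\|\,\|(B-H)s\|^2)$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1/2]$ that vanishes only at zero. With $H$ the Hessian at the solution, write

$$\eta_k=\frac{\|y_k-Hs_k\|}{\|s_k\|},\qquad \mu_k=\frac{\|(B_k-H)s_k\|}{\|s_k\|},\qquad \nu_k=\min\{\mu_k,1\}.$$

We call $\eta_k$ the *secant error*. For a $C^2$ objective and convergent iterates, H 7 says exactly that $\mu_k\to0$. The letters $c,C$ denote positive constants that may change from line to line.

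## CONVERGENCE OF ALGORITHM

In this section $U$ is the BFGS formula, and we assume the following.

**A 1:** The point $x^*$ is interior to the face, $f$ is $C^2$ near $x^*$, $\nabla f(x^*)=0$ and $H=\nabla^2f(x^*)\succ0$.

**A 2:** Algorithm B generates an infinite sequence $x^k\to x^*$, with every $B_k\succ0$.

If the face is all of $R^N$ and $f$ is $C^2$ and uniformly convex, then A 2 holds for every nonterminating run (Byrd and Nocedal, 1989). No bound on $B_k$ or $B_k^{-1}$ is assumed.

A linear change of variables gives $H=I$. Define

$$\varphi(\lambda)=\int_1^\lambda\frac{(t-1)\min\{|t-1|,1\}}{t}\,dt,\qquad \Phi(B)=\operatorname{tr}\varphi(B)\ge0 .$$

Let $K=K(B)$ be obtained by applying $\lambda\mapsto\min\{|\lambda-1|,1\}$ to the eigenvalues of $B$. Thus $0\preceq K\preceq I$ and $B\varphi'(B)=K(B-I)$.

For a unit vector $s$, put $m=(B-I)s$. Then, for every $v$,

$$\|Ks\|\le\|m\|,\qquad (v^Tm)^2\le (v^TKv)\,(\|m\|+\|m\|^2). \tag{5}$$

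The second inequality is Cauchy–Schwarz in an eigenbasis, using $t^2=\min\{|t|,1\}\max\{|t|,t^2\}$.

Fix $B$ and $s$. For $b=s^Tz>0$, put $B(z)=U(B,s,z)\succ0$, so that $B(z)s=z$ and $B(Bs)=B$. If $z$ moves with velocity $r$, then (3) gives

$$\dot B=\frac{rz^T+zr^T}{b}-\frac{(s^Tr)zz^T}{b^2}.$$

With $m=z-s$ and $K=K(B(z))$, we have $\varphi'(B(z))z=Km$. Hence

$$b^2\dot\Phi=2b\,r^TKm-(s^Tr)\,(s^TKm+m^TKm). \tag{6}$$

**Lemma 1:** If $\eta_k\le1/2$, then $\Phi(B_{k+1})-\Phi(B_k)\le-\nu_k^3/12+C\eta_k^2$, with $C$ absolute.

**Proof:** Scale $s=s_k$ to unit length, and scale $y=y_k$ by the same factor. First take $z=s+\theta(B_k-I)s$ for $0\le\theta\le1$.

Let $X$ take the eigenvalues of $B(z)-I$, with probabilities equal to the squared coordinates of $s$ in an eigenbasis. Chebyshev's inequality for increasing functions of $|X|$ gives

$$|s^Tm|\,|s^TKm|\le \mathbb E|X|\;\mathbb E\big[|X|\min\{|X|,1\}\big]\le \mathbb E\big[X^2\min\{|X|,1\}\big]=m^TKm .$$

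Since $s^Tm=b-1$, (6) and (5) yield

$$\theta\frac{d\Phi}{d\theta}\ge\frac{m^TKm}{b}\ge\frac{\|m\|^3}{(1+\|m\|)^2},\qquad \|m\|=\theta\mu_k .$$

Therefore

$$\Phi(B_k)-\Phi(B(s))\ge\int_0^{\mu_k}\frac{t^2}{(1+t)^2}\,dt\ge\frac{\nu_k^3}{12}.$$

Now move $z$ along the segment from $s$ to $y$. Here $\|r\|=\eta_k$, $\|m\|\le\eta_k$ and $b\ge1/2$, so (6) gives $|\dot\Phi|\le C\eta_k^2$. ∎

Lemma 1 holds for arbitrary steps and gives the exponent two. To reach three we use the fact that, after a unit step, the residual $y_k-B_ks_k$ determines the next direction.

**Lemma 2:** If $\lambda_k=1$ and $\mu_k+2\eta_k\le1/10$, then, with absolute constants,

$$\Phi(B_{k+1})-\Phi(B_k)\le-c\nu_k^3+C\eta_k(\nu_k+\nu_{k+1}+\eta_k)^2. \tag{7}$$

**Proof:** Scale as before and put $\zeta=y-s$, $r=y-B_ks$, $\eta=\|\zeta\|$ and $\rho=\|r\|$. Then $|\rho-\mu_k|\le\eta$ and $\rho+\eta\le1/10$.

Let $z=y-\theta r$, with $\theta$ decreasing from 1 to 0, so that $z$ has velocity $r$. Then $m=\zeta-\theta r$ and $0.9\le b\le1.1$. With $Q=r^TKr$, we have

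$$r^TKm\le\eta\|Kr\|-\theta Q,\qquad |s^TKm|\le(\theta\rho+\eta)^2,\qquad m^TKm\le2\theta^2Q+2\eta^2 .$$

Substitution in (6) gives

$$b^2\dot\Phi\le3\eta\|Kr\|-1.6\,\theta Q+\rho(\theta\rho+\eta)^2+2\rho\eta^2 .$$

If $\theta\rho>\eta$, then (5) gives

$$1.1\,Q\ge\frac{\rho^2(\theta\rho-\eta)^2}{\theta\rho+\eta}\ge\rho^2(\theta\rho-3\eta).$$

The resulting bound on $Q$ is trivial if $\theta\rho\le\eta$. It follows that

$$b^2\dot\Phi\le-0.4\,\theta^2\rho^3+C\eta\rho(\rho+\eta)+3\eta\|Kr\|. \tag{8}$$

It remains to estimate $Kr$. Let $K_+=K(B_{k+1})$ and $s'=s_{k+1}/\|s_{k+1}\|$. Because $\lambda_k=1$, the vector $r$ is parallel to $g_{k+1}$, and hence to $B_{k+1}s'$. By (5),

$$\|K_+B_{k+1}s'\|\le2\mu_{k+1},\qquad \|B_{k+1}s'\|\ge1-\mu_{k+1}.$$

Thus $\|K_+r\|\le4\nu_{k+1}\rho$ if $\mu_{k+1}\le1/2$. Otherwise the same bound follows from $\|K_+\|\le1$.

A 1-Lipschitz scalar function is 1-Lipschitz on symmetric matrices in the Frobenius norm, as one sees by expanding the difference in the two eigenbases. Since $\|\dot B\|_F\le C\rho$, we obtain $\|K-K_+\|\le C\rho$. Hence

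$$\|Kr\|\le C\rho(\rho+\nu_{k+1}).$$

Insert this in (8) and integrate. The bounds $\rho\le\nu_k+\eta$ and $\rho^3\ge\nu_k^3-3\eta\nu_k^2$ then give (7). ∎

**Theorem 1:** Assume A 1 and A 2 for the BFGS formula. Suppose that either

(a) $\sum\eta_k^3<\infty$, or

(b) $\|\nabla^2f(x)-H\|\le C\omega(\|x-x^*\|)$ near $x^*$, for a modulus with $J(\omega)<\infty$.

Then $\mu_k\to0$, $\lambda_k=1$ for all large $k$, and

$$\sum_k\left(\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\right)^3<\infty .$$

In particular, the convergence is Q-superlinear.

**Proof:** The normalization $H=I$ preserves (b), because $\omega$ is concave. By A 1 and A 2, $\eta_k\to0$.

Fix $0<\bar\mu\le1/20$ with $(1-\alpha)(1-\bar\mu)>1/2$. If $\mu_k\le\bar\mu$, then $\|g_k+d^k\|\le\bar\mu\|d^k\|$, so $\|d^k\|\le2\|g_k\|$. Taylor's formula gives

$$f(x^k+d^k)-f(x^k)-\alpha g_k^Td^k\le\big(\tfrac12-(1-\alpha)(1-\bar\mu)+o(1)\big)\|d^k\|^2 .$$

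For all large such $k$, therefore,

$$\lambda_k=1,\qquad \|g_{k+1}\|\le2(\nu_k+\eta_k)\|g_k\|, \tag{9}$$

and Lemma 2 applies. If $\mu_k>\bar\mu$, Lemma 1 implies (7) with a constant depending on $\bar\mu$. So (7) holds for all large $k$.

By Young's inequality, the last term of (7) is at most $\frac c4(\nu_k^3+\nu_{k+1}^3)+C\eta_k^3$. Summing, and using $\Phi\ge0$ and $\nu_k\le1$, we find

$$\sum_{k\le l}\nu_k^3\le C+C\sum_{k\le l}\eta_k^3\qquad\text{for all }l. \tag{10}$$

Since $\|g_k\|$ is comparable to $\|x^k-x^*\|$, (9) and (10) prove the theorem under (a).

Now assume (b). Put $t_k=C_0(f(x^k)-f(x^*))^{1/2}$ with $C_0$ large. For large $k$, the sequence $t_k$ is nonincreasing, is comparable to $\|x^k-x^*\|$, and bounds the errors of both $x^k$ and $x^{k+1}$. Thus $\eta_k\le Cw_k$, where $w_k=\omega(t_k)\to0$.

Call a large index $k$ *fast* if $\nu_k\le w_k^{1/2}$. For such an index, (9) gives $t_{k+1}/t_k\le w_k^{1/3}$. Let $n_j$ count the fast indices with $2^{-j-1}<w_k\le2^{-j}$. The interval on which $\omega$ takes these values has measure at least $(n_j-1)j(\ln2)/3$ with respect to $dt/t$. It therefore contributes at least $c(n_j-1)8^{-j}$ to $J(\omega)$. Hence $\sum n_j8^{-j}<\infty$, and $\eta_k^3$ is summable over the fast indices.

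At the other indices, $\eta_k^3\le Cw_k^{3/2}\nu_k^3=o(\nu_k^3)$. These terms can be absorbed in the left side of (10). Thus $\sum\nu_k^3<\infty$, and (a) follows. ∎

## LOWER BOUND FOR SECANT FORMULAS

Let $U$ be a smooth secant formula. We prescribe the vectors $y_k$, which we call *answers*. With unit steps, they determine the run through

$$B_{k+1}=U(B_k,s_k,y_k),\qquad B_{k+1}s_{k+1}=B_ks_k-y_k. \tag{11}$$

We call $\|s_{k+1}\|/\|s_k\|$ the *step ratio*. After an *exact* answer $y_k=Hs_k$,

$$\frac{\|g_{k+1}\|}{\|g_k\|}=\frac{\|(B_k-H)s_k\|}{\|B_ks_k\|}\ge\frac{\mu_k}{\|H\|+\mu_k}. \tag{12}$$

The plan is to move $B_k$ away from $H$ by small secant errors, and then give an exact answer in the worst direction.

**Lemma 3:** Suppose that (11) holds with $B_1=H$, all $B_k\succ0$, all step ratios in $(0,1/8]$, and $\eta_k\to0$. Then some $f\in C^2(R^N)$ produces this unit-step run from $x^1=-s_1$. The iterates converge to a stationary point $x^*$, and

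$$\nabla^2f(x^*)=H,\qquad \sup_x\|\nabla^2f(x)-H\|\le C\sup_k\eta_k .$$

If $\eta_k\le\gamma\,\omega(\|s_k\|)$ for all $k$, then $\|\nabla^2f(x)-\nabla^2f(z)\|\le C\gamma\,\omega(\|x-z\|)$ for all $x,z$.

**Proof:** Fix a smooth $\chi$ supported in the open unit ball and equal to 1 on the ball of radius $1/2$. A *correction* at $\bar x$, with radius $R$ and vector $\zeta$, is the addition of

$$\chi\big((x-\bar x)/R\big)\,\zeta^T(x-\bar x). \tag{13}$$

It adds $\zeta$ to the gradient on the inner ball of radius $R/2$. Its Hessian is supported in the shell between the two radii. Its second and third derivatives are bounded by $C\|\zeta\|/R$ and $C\|\zeta\|/R^2$.

Start from $\frac12x^THx$. For each $k$, make a correction at $x^{k+1}=x^k+s_k$ with $R=\|s_k\|/2$ and $\zeta=y_k-Hs_k$. Each ball lies in the preceding inner ball and contains no earlier iterate. By induction, the gradient differences are the prescribed $y_k$, and $g_k=-B_ks_k$.

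The shells are disjoint and $\eta_k\to0$, so the series converges in $C^2$. The common point $x^*$ of the balls lies in no shell, so $\nabla^2f(x^*)=H$. In our applications the $B_k$ are bounded; we include this among the hypotheses of the lemma. Then $g_k\to0$, so $x^*$ is stationary.

For two given points, at most two corrections contribute to the difference of the Hessians. By concavity of $\omega$, each contributes at most

$$C\eta_k\min\{1,\|x-z\|/\|s_k\|\}\le C\gamma\,\omega(\|x-z\|).\qquad ∎$$

Let $L(B,s)$ be the derivative of $U(B,s,y)$ in $y$ at $y=Bs$. It maps vectors linearly to symmetric matrices. The secant equation gives

$$(L(B,s)v)\,s=v. \tag{14}$$

Thus the range $\mathcal P(s)$ of $L(I,s)$ has dimension $N$.

**Lemma 4:** Let $N\ge3$, or let $N=2$ and $U$ be PSB or a member of the Broyden class. Then there are a unit vector $e$ and vectors $p,q$ such that

$$M:=\big(D_sL(I,e)[p]\big)q\notin\mathcal P(e).$$

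**Proof:** Suppose not. By scale invariance, the derivatives of $L(I,s)$ have range in $\mathcal P(s)$ for every $s\ne0$. Along any smooth path we then have $\dot L=LT$ for a continuous matrix $T$. So $\mathcal P(s)$ is a fixed space $\mathcal P$.

For PSB and the Broyden class, $\mathcal P(s)=\{sv^T+vs^T:v\in R^N\}$, which depends on $s$ when $N\ge2$. This settles those cases.

In general, let $S_1,\dots,S_N$ be a basis of $\mathcal P$. By (14), the vectors $S_1s,\dots,S_Ns$ are independent for every $s\ne0$. Hence $\Gamma(s)=(s^TS_is)_{i=1}^N$ has an invertible derivative there. Since $D\Gamma(s)s=2\Gamma(s)$, we have $\Gamma(s)\ne0$, and $\Gamma/\|\Gamma\|$ is a local diffeomorphism of the unit sphere to itself.

By compactness this map is a covering. For $N\ge3$ the sphere is connected and simply connected, so the map is injective. This contradicts $\Gamma(s)=\Gamma(-s)$. ∎

We next describe how to choose the following direction. Given $B\succ0$ and $s,s'\ne0$, the implicit function theorem solves

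$$r=-t\,U(B,s,Bs+r)\,s'$$

smoothly for small $t$, with $r=-tBs'+O(t^2)$. If $B_k=B$ and $s_k=\lambda s$, the answer $y_k=\lambda(Bs+r)$ gives

$$s_{k+1}=\lambda ts',\qquad B_{k+1}=B-tL(B,s)Bs'+O(t^2),\qquad \eta_k\le\mu_k+O(|t|). \tag{15}$$

We call this a *move* from $s$ to $s'$ with parameter $t\ne0$. Either sign of $t$ is allowed. The estimates are uniform on compact sets.

**Lemma 5:** Under the hypothesis of Lemma 4, there are $H\succ0$, $\delta_0>0$ and a linear functional $\ell$ with the following property. Let $\|B-H\|\le\delta_0$ and $\|w\|\le\delta_0$, and let $h>0$ be sufficiently small. There is a *loop* of 18 moves, from matrix $B$ and direction $e$ to a matrix $B^+$ and direction $e$, such that:

1. $B^+e=Be+h^2w$.
2. All matrices are $B+O(h)$, all step ratios lie in $[h^5,1/8]$, and all secant errors are at most $\|(B-H)e\|+O(h)$.
3. If $w=0$, then $\ell(B^+)\ge\ell(B)+h^3$.

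**Proof:** Let $[p',q',a]$ denote the three moves

$$e\to e+hp'\to e+hq'\to e$$

with parameters $h^4$, $ah$, $h^4$. The outer two affect the matrix only at order $h^4$. For $B$ near $I$ and a constant $a\ne0$, perform

$$[p,q,a],\quad[p,0,-a],\quad[0,q,-a],\quad[0,0,a].$$

Expand the result first in $t=ah$ and then in $h$. By (15), the terms linear in $t$ form a mixed second difference in the two directions. The resulting matrix is

$$B+a^2h^2A_0+h^3\big(-aM(B)+a^2A_1+a^3A_2\big)+O(h^4).$$

Here $M(I)=M$, and the $A_i$ are smooth functions of $B$ that do not depend on $a$.

Follow this by $[0,v,1]$ and $[0,0,-1]$. Applied to a matrix $B$, this pair gives

$$B+h^2\big(A_3(B)-L(B,e)Bv\big)+h^3A_4(B,v)+O(h^4).$$

For the whole loop, therefore,

$$\frac{B^+-B}{h^2}=a^2A_0+A_3-L(B,e)Bv+h\big(-aM(B)+a^2A_1+a^3A_2+A_4(B,v)\big)+O(h^2), \tag{16}$$

and the left side extends smoothly to $h=0$.

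By (14), property 1 reduces at $h=0$ to

$$(a^2A_0+A_3)e-Bv=w .$$

The implicit function theorem gives a smooth $v(B,h,w)$, near $(I,0,0)$, for which property 1 holds exactly. Note that $v(B,0,0)$ is even in $a$.

For $w=0$, write $B^+=B+h^2W_2(B)+h^3W_3(B)+O(h^4)$. By (16), modulo $\mathcal P(e)$,

$$W_3(I)\equiv-aM+a^3A_2(I)+(\text{terms even in }a).$$

Since $M\notin\mathcal P(e)$, the odd part is outside $\mathcal P(e)$ for small $a\ne0$. Thus $W_3(I)\ne0$ for at least one sign of $a$. Fix that $a$.

If $W_2$ vanishes identically near $I$, take $H=I$ and $W=W_3$. Otherwise take $H$ near $I$ with $W_2(H)\ne0$, and $W=W_2$. Choose $\ell$ with $\ell(W(H))=2$. Property 3 follows for small $\delta_0$ and $h$. Property 2 follows from (15), because every direction is $e+O(h)$. ∎

**Lemma 6:** Let $J(\omega)=\infty$ and $\gamma,R_1\in(0,1)$. There are positive numbers $h_i\to0$ such that

$$R_{i+1}=R_ih_i^{105},\qquad h_i=\gamma\,\omega(R_{i+1}),\qquad \sum h_i^3=\infty .$$

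**Proof:** Let $h_i$ be the largest $h\in(0,1]$ with $h\le\gamma\omega(R_ih^{105})$. Such an $h$ exists, since otherwise $\omega(t)=O(t^{1/105})$ and $J(\omega)<\infty$. We have $h_i\le\gamma/2$, and equality holds in the defining inequality by continuity. Hence $R_i\to0$ and $h_i\to0$.

For $i\ge2$ and $h_i\le h\le1$, maximality and monotonicity give

$$\gamma\omega(R_ih^{105})\le\min\{h,h_{i-1}\}.$$

The function $F(h)=h^3/\ln(1/h)$ is increasing on $(0,1)$, so

$$\int_{R_{i+1}}^{R_i}F(\gamma\omega(t))\frac{dt}t\le105\int_0^1F(\min\{h,h_{i-1}\})\frac{dh}h\le210\,h_{i-1}^3 .$$

The left sides have infinite sum, because $F(\gamma\omega)\ge cF(\omega)$ with $c$ depending only on $\gamma$. ∎

**Theorem 2:** Let $U$ be a smooth dissipative secant formula and $N\ge3$. For PSB and the Broyden class with a fixed parameter, $N=2$ is also allowed. Let $\omega$ be a modulus with $J(\omega)=\infty$.

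There are $H\succ0$ and $\delta>0$ such that, for every $\varepsilon>0$, some uniformly convex $f\in C^2(R^N)$ with minimizer $x^*$ satisfies

$$\nabla^2f(x^*)=H,\qquad \|\nabla^2f(x)-\nabla^2f(z)\|\le\varepsilon\,\omega(\|x-z\|)\quad\text{for all }x,z,$$

and has the following property. From $B_1=H$ and some $x^1$ within $\varepsilon$ of $x^*$, Algorithm B takes only unit steps, keeps $B_k$ bounded and uniformly positive definite, and converges to $x^*$, but

$$\limsup_k\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}>0,\qquad \limsup_k\mu_k\ge\frac\delta2,\qquad \liminf_k\|B_k-H\|=0 .$$

**Proof:** Take $H,e,\delta_0$ from Lemma 5 and $V$ from Definition 2. Choose $\delta_1\le\delta_0$ so small that, for $\|B-H\|\le\delta_1$:

- inequality (4) holds;
- an exact answer gives a step ratio at most $1/8$;
- $(1-\alpha)B-\frac12H$ is uniformly positive definite.

In this ball, an exact answer multiplies $\|B-H\|$ by at most a constant $C_1\ge1$. Put $\delta_2=\delta_1/(2C_1)$. Choose $0<\delta<\delta_2/2$ such that

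$$\max_{\|B-H\|\le2\delta}V(B)<\min_{\delta_2\le\|B-H\|\le\delta_1}V(B). \tag{17}$$

Take $\gamma$ and $R_1$ small, take $h_i$ from Lemma 6, and start with $B_1=H$, $s_1=R_1e$. The run is divided into blocks, and block $i$ uses $h=h_i$. A *turn* is a move between unit directions with parameter $h^4$. We repeat three phases.

*Phase 1.* The direction is $e$ and $Be=He$. Each block is a loop with $w=0$, so $Be=He$ is preserved. Continue until $\|B-H\|\ge\delta$. This takes finitely many blocks, because $\ell(B)$ increases by at least $h_i^3$ and $\sum h_i^3=\infty$. At the end, $\|B-H\|\le2\delta$.

*Phase 2.* If $\|B-H\|\le2h$ at the start of a block, use that block for Phase 3. Otherwise let $s$ be the current unit direction. If $\|(B-H)s\|<h$, first turn to an eigenvector of $B-H$ whose eigenvalue has largest modulus. In either case, finish the block with one exact answer.

That answer has $\mu_k\ge h$, so its step ratio is at least $ch$. By (4), the block lowers $V$ by at least $ch^3-O(h^4)\ge ch^3/2$. A block starting within $\delta_2$ of $H$ stays within $\delta_1$, and by (17) it ends within $\delta_2$. Since $V\ge0$ and $\sum h_i^3=\infty$, the phase is finite. Its first block begins with $(B-H)e=0$ and so contains an exact answer with $\mu_k\ge\delta/2$.

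*Phase 3.* Turn to $e$. With the step scaled to $e$, answer $y=He+\zeta$, where $\|\zeta\|=h^4$ and $\zeta$ is chosen so that $\|y-Be\|\ge h^4$. Turn to $e$ again. Now

$$\|B-H\|=O(h),\qquad \|(B-H)e\|=O(h^4).$$

One loop with $w=(H-B)e/h^2$ restores $Be=He$ and leaves $\|B-H\|=O(h)$. Return to Phase 1.

Block $i$ has at most 21 steps, each with step ratio in $[h_i^5,1/8]$ and secant error $O(h_i)$. By induction, all its steps have length at least $R_{i+1}$. Hence

$$\eta_k\le C\gamma\,\omega(\|s_k\|).$$

All matrices lie within $\delta_1$ of $H$. So Lemma 3 supplies $f$, which is uniformly convex and has the stated modulus when $\gamma$ is small. For small $\gamma$, Taylor's formula and the third condition on $\delta_1$ also give (2) with $\lambda=1$.

Phases 2 and 3 occur infinitely often. The three limits now follow from (12) and $h_i\to0$. ∎

The example also applies to Algorithm A of Zhu and Zhang (2006) as it stands. Take no equalities, and inequalities far enough away that the working set is empty. Their correction then vanishes, and their descent test holds because the steps are short. The two algorithms generate the same run, and H 5, H 7 and superlinear convergence all fail.

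If the objective is only required to be $C^2$, dissipativity is not needed.

**Theorem 3:** Let $N\ge3$ and let $U$ be any smooth secant formula. There is $H\succ0$ with the following property. For every small $\varepsilon>0$, there are $x^1$ and $f\in C^2(R^N)$ with

$$\sup_x\|\nabla^2f(x)-H\|\le\varepsilon,\qquad \nabla^2f(x^*)=H,$$

for which the unit-step iteration from $(x^1,H)$ fails. That is, either an update is undefined or not positive definite, or the run is infinite and does not converge Q-superlinearly to the minimizer $x^*$.

**Proof:** Take $H$ from Lemma 5, fix $x^1\ne0$, and suppose that there is no such $f$. Starting from $\frac12x^THx$, we make corrections (13) in nested balls that avoid all earlier iterates. Between rounds, the current function is quadratic with Hessian $H$ on the last inner ball, and this ball contains its minimizer in its interior.

By supposition, the run on the current function either reaches the minimizer or converges Q-superlinearly. In both cases we can find a new iterate $x^{k+1}$ and a radius $R$ such that:

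- the ball of radius $R$ about $x^{k+1}$ lies in the quadratic region and contains no earlier iterate;
- $\|g_{k+1}\|/R$ is as small as desired.

A correction can replace $g_{k+1}$ by the gradient required for a move with arbitrarily small parameter. So an arbitrarily small change of the Hessian makes $B_{k+1}$ arbitrarily close to $B_k$ and makes $s_{k+1}$ an arbitrarily short step in any chosen direction. Each round starts with this operation, and we let the corresponding Hessian changes tend to zero.

Maintain a number $h>0$, initially small. The rest of the round depends on $B_k$.

If $\|B_k-H\|>h$, choose an eigenvector of $B_k-H$ whose eigenvalue has largest modulus. The next step stays in the quadratic region, so its answer is exact, and $\mu_{k+1}\ge h/2$. This ends the round.

If $\|B_k-H\|\le h$, choose the direction $e$. Perform loops with this $h$ and $w=0$ until $\|B-H\|\ge\delta_0$. By Lemma 5 this takes finitely many loops, with secant errors $O(h)$. Realize them by corrections as in Lemma 3. Then move, with a very small parameter, to an eigenvector of $B-H$ whose eigenvalue has largest modulus. This move also has secant error $O(h)$. The next answer is exact and has $\mu\ge\delta_0/2$. Halve $h$ and end the round.

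In either case, the last correction leaves a gradient at its centre that is arbitrarily small relative to its radius. The minimizer is therefore inside its inner ball, and the construction continues.

The shells are disjoint, and the Hessian changes are at most $\varepsilon$ and tend to zero. So the limit $f$ is $C^2$ and produces the constructed run. Its minimizer is the common point of the balls, where the Hessian is $H$.

Either $h$ is eventually constant, or it is halved infinitely often. In both cases there are infinitely many exact answers with $\mu_k$ bounded away from zero. By (12), the run is not Q-superlinear, which is a contradiction. ∎

**Corollary:** Let $N\ge3$ and let $\omega$ be a modulus. Consider Algorithm B on the uniformly convex $C^2$ functions on $R^N$ whose Hessians have modulus of continuity $O(\omega)$. Count finite termination as Q-superlinear convergence. The following are equivalent.

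1. $J(\omega)<\infty$.
2. BFGS converges Q-superlinearly for every such function, from every $x^1$ and every $B_1\succ0$.
3. Some smooth dissipative secant formula converges Q-superlinearly for each such function, from all $(x^1,B_1)$ sufficiently near $(x^*,\nabla^2f(x^*))$.

For $N=2$, statements 1 and 2 remain equivalent.

**Proof:** Theorem 1 and the convergence result quoted after A 2 show that 1 implies 2. Since BFGS is smooth and dissipative, 2 implies 3. If $J(\omega)=\infty$, the run in Theorem 2 passes arbitrarily near $(x^*,H)$, and none of its tails is Q-superlinear. So 3 implies 1. For $N=2$, apply Theorem 2 to BFGS. ∎
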